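# Asynchronous Block Descent Across Several Memories: Sharp Stepsize Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the largest safe stepsize of asynchronous block descent when the variables are stored on $q$ nodes, each of which can be read atomically. Suppose that delays are at most $\delta$ and that no block is updated more than $M$ times in $\delta$ iterations, and put $n=\delta/M$. For an $L$-Lipschitz gradient, the threshold has order $1/(LM\Theta)$. Here $\Theta$ is logarithmic in $n$ for one node, and $\Theta=n^{1/2-1/(2q)}$ for $q\ge2$ nodes. If the workers of each node read through a common replica, or if the objective is quadratic, $\Theta$ drops to $\sqrt q\,(1+\log_2(n/q))$ for $q\le n$. The convergence results cover nonconvex nonsmooth problems, nonconvex constraints, general surrogates, and delays that depend on the updated block. The matching counterexamples are smooth, strongly convex, and well conditioned.

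## 1 Introduction

We ask how large a stepsize an asynchronous block method can use on the problem

$$
\min_{x}\ F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i),\qquad x_i\in\mathcal K_i,\quad i=1,\dots,N,\tag{P}
$$

with $f$ smooth, $g_i$ convex, and $\mathcal K_i$ closed. Neither $f$ nor $\mathcal K_i$ need be convex.

Cannelli, Facchinei, Kungurtsev and Scutari [1] solve (P) by a method called AsyFLEXA. At iteration $k$, a worker builds a $c$-strongly convex model for block $i^k$ from a delayed vector $x^{k-d^k}$. It then moves that block a fraction $\gamma$ of the way to the minimizer of the model. Their analysis deliberately ignores how the delayed vector is assembled, so one stepsize rule serves a multicore machine, a two-node cluster, and an arbitrary network.

They also introduce counters that record how often each block is updated within a delay window. They argue that these counters are more informative than the maximum delay $\delta$. The counters enter their complexity bound, but not their stepsize rule.

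These two features suggest a question. *For a given maximum delay and given counters, does the admissible stepsize depend on the number of nodes that hold the variables?*

It does, and we find the dependence. Let $M$ bound the counters, let $q$ be the number of nodes, and define

$$
n\triangleq\frac\delta M,\qquad \bar q\triangleq\min\{q,n\},\qquad
\Phi_q\triangleq n^{\frac12-\frac1{2q}},\qquad
\Psi_q\triangleq\sqrt{\bar q}\,\Big(1+\log_2\frac n{\bar q}\Big).\tag{1}
$$

The largest safe value of $\gamma/c$ has order $1/(LM\Theta)$, with $\Theta$ given in Table 1.

| How a worker reads | General $f$ | Quadratic $f$ |
|---|---|---|
| One snapshot of all variables | $1+\log_2 n$ | $1+\log_2 n$ |
| One snapshot of its node's replica | $\Psi_q$ | $\Psi_q$ |
| One snapshot of each of $q\ge2$ nodes | $\Phi_q$ | $\Psi_q$ |

*Table 1. The factor $\Theta$. Every entry is sharp up to constants independent of $\delta$, $M$ and $q$.*

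**Major contributions:**

1. *A sharp threshold for every number of nodes.* Splitting one memory into two changes $\Theta$ from $\log n$ to $n^{1/4}$. Three nodes give $n^{1/3}$. About $\log_2 n$ nodes are already as harmful as completely inconsistent reads.

2. *The value of a replica.* If the workers of a node share one local copy of the variables, the dependence on $n$ is logarithmic again. No synchronization between nodes is needed.

3. *A separation between quadratic and general objectives.* For fixed $q$, the polynomial loss never occurs when $f$ is quadratic. The LASSO instances run in [1] therefore cannot exhibit it. It does occur for $C^\infty$ functions with condition number at most $3$.

4. *Convergence and complexity for the whole framework.* Below the thresholds we prove almost sure asymptotic stationarity and an $O(1/\epsilon)$ complexity bound. Nonconvex constraints are included, and indices and delays may be dependent.

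**Related work.** The literature closest to this paper falls into three groups.

• *Arbitrary delays.* The rule of [1] has order $1/\delta^2$. Sun, Hannah and Yin [13] obtain order $1/(L\delta)$. The closest result is that of Davis [6], whose deterministic asynchronous PALM method allows order $1/(L\sqrt{M\delta})$. Our results show that this order is optimal for unrestricted reads, and they improve it by an unbounded factor for every fixed $q$. For cyclic and partitioned coordinate descent on convex problems, Cheung and Cole [3] use a dyadic argument that costs only a logarithm of the cycle length. Their asynchronous condition remains linear in the overlap. We know of no earlier published threshold that interpolates between consistent and inconsistent reads.

• *Randomly sampled blocks.* When blocks are sampled independently of the delays, constant stepsizes tolerate delays that grow with $N$ [8, 10]. Cheung, Cole and Tao [4, 5] remove this independence for uniformly sampled coordinates of convex problems. Their bounds are tight and are expressed through entrywise Lipschitz constants. Carson and Ma [2] treat linear systems in shared and distributed memory. Our descent estimate holds on every sample path and makes no use of sampling.

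• *Techniques.* The upper bounds use chaining, in the tradition of Rademacher, Menshov and Dudley [7]. The exponent $\frac12-\frac1{2q}$ arises from a similar balance in discrepancy theory [11]. The quadratic counterexample rests on the logarithmic norm of triangular truncation [9], which has also been applied to serial coordinate methods [12, 14].

**Notation:** Norms are Euclidean unless indicated otherwise, and $\nabla_i$ is the gradient with respect to block $i$. We write $\mathcal K=\prod_i\mathcal K_i$ and $\tilde x^k=x^{k-d^k}=(x_j^{k-d_j^k})_{j=1}^N$, with $x^t=x^0$ for $t<0$.

## 2 Asynchronous Algorithmic Framework

We recall the method of [1], keeping only the hypotheses that our proofs use.

**Assumption A (On the problem).**

- **(A1)** Each $\mathcal K_i$ is a nonempty closed subset of a closed convex set $\mathcal X_i\subseteq\mathbb R^{n_i}$, and $g_i$ is convex and continuous on $\mathcal X_i$.
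- **(A2)** $f$ is $C^1$ near $\mathcal K$, and $\nabla f$ is $L$-Lipschitz on $\mathcal K$.
- **(A3)** $F^*\triangleq\inf_{\mathcal K}F>-\infty$.

As in [6, 13], $L$ refers to the full gradient. The best Lipschitz constant $L_f$ of the block gradients, which is the one used in [1], lies between $L/\sqrt N$ and $L$ when $L$ is also chosen best.

**Assumption B (On the surrogates).** For all $i$ and $y\in\mathcal K$:

- **(B1)** $\tilde f_i(\cdot\,;y)$ is $C^1$ and $c$-strongly convex on $\mathcal X_i$, with $L_E$-Lipschitz gradient, where $L_E\ge c$.
- **(B2)** $\nabla\tilde f_i(y_i;y)=\nabla_if(y)$.
- **(B3)** $\mathcal K_i(y_i)$ is a closed convex set with $y_i\in\mathcal K_i(y_i)\subseteq\mathcal K_i$.

For convex constraints one takes $\mathcal K_i(y_i)=\mathcal K_i$. The inner approximations of nonconvex constraints in [1, Section 5] also satisfy B3.

> **Algorithm 1 (AsyFLEXA [1]).** Choose $x^0\in\mathcal K$ and $\gamma\in(0,1]$. For $k=0,1,\dots$:
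>
> (S.1) The system produces a pair $(i^k,d^k)$. Let $i=i^k$.
>
> (S.2) Compute $\hat x^k=\arg\min\{\tilde f_i(\xi;\tilde x^k)+g_i(\xi):\ \xi\in\mathcal K_i(x_i^k)\}$.
>
> (S.3) Set $x_i^{k+1}=x_i^k+\gamma(\hat x^k-x_i^k)$, and leave the other blocks unchanged.

## 3 AsyFLEXA: Memory Model

The pairs $(i^k,d^k)$ form a stochastic process, which may be deterministic. Let $\mathcal F^k$ be the $\sigma$-algebra generated by the pairs up to time $k$, with $\mathcal F^{-1}$ trivial.

**Assumption C (On the schedule).** There are integers $1\le M\le\delta$ and $T\ge1$, and a number $p_{\min}>0$, such that for all $i$ and $k$:

- **(C1)** $0\le d_i^k\le\delta$.
- **(C2)** $\mathbb P(i\in\{i^k,\dots,i^{k+T}\}\mid\mathcal F^{k-1})\ge p_{\min}$.
- **(C3)** $d^k_{i^k}=0$.
- **(C4)** No block is updated more than $M$ times in $\delta$ consecutive iterations.

C1 and C3 are taken from [1]. The condition C2 of that paper implies ours: stop at the first iteration at which block $i$ has conditional probability at least $p_{\min}$. C4 says that the counters $M_i^k$ of [1] are at most $M$, and it always holds with $M=\delta$.

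We now describe how the delayed vector is assembled. Partition the blocks into sets $I_1,\dots,I_q$, called *nodes*, some of which may be empty.

**Definition 1.** The reads are *$q$-sharded* if each iteration $k$ has a vector of time stamps $t^k\in\{k-\delta,\dots,k\}^q$ such that

$$
d_j^k=k-t_b^k\qquad\text{for all } b \text{ and all } j\in I_b\setminus\{i^k\}.
$$

They are *$q$-replicated* if, in addition, $t^k$ and $t^l$ are comparable componentwise whenever $i^k$ and $i^l$ belong to the same node.

Thus each node is seen as it was at one instant, except that the block being updated is current, as C3 requires. For $q=1$ the two notions coincide.

### 3.1 Examples and special cases

**1. Consistent reads.** A shared memory that provides snapshots has $q=1$.

**2. Sharded servers.** The variables are divided among $q$ servers, and every worker queries each server separately. These reads are $q$-sharded.

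**3. Clusters with local replicas.** Each machine keeps one copy of all the variables. It refreshes the part belonging to another machine whenever a newer snapshot of that part arrives. Its cores take snapshots of this copy and update local blocks. Since the copy only moves forward in time, the reads are $q$-replicated. The cores may finish in any order.

**4. Unrestricted reads.** With one block per node, every schedule satisfying C1 and C3 is sharded. All the architectures of [1] are therefore covered, with $\Phi_q\le\sqrt n$.

**5. Updates without replacement.** Suppose each core sweeps through its own blocks and reshuffles them after every sweep. If no core performs more than one sweep's worth of updates in $\delta$ iterations, the counters are at most $2$.

## 4 AsyFLEXA: Convergence Results

We measure stationarity by the residual $M_F$ of [1], whose $i$-th block is

$$
M_{F,i}(x)\triangleq x_i-\arg\min_{\xi\in\mathcal K_i(x_i)}\Big\{\nabla_if(x)^{\mathsf T}(\xi-x_i)+g_i(\xi)+\tfrac12\|\xi-x_i\|^2\Big\}.
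$$

Let $K_\epsilon$ be the first $k$ with $\mathbb E\|M_F(x^k)\|^2\le\epsilon$. Let $\bar M\le T$ be a deterministic bound on the number of updates of any one block in $T$ consecutive iterations.

**Theorem 1.** *Let Assumptions A–C hold, with $q$-sharded reads. Set $\Theta=\Psi_q$ if the reads are $q$-replicated or $f$ is quadratic. Otherwise $q\ge2$, and set $\Theta=\Phi_q$. Suppose that*

$$
\gamma\le\frac{c}{130\,LM\Theta}.\tag{2}
$$

*Then:*

*(a) On every sample path, all iterates are feasible and $F(x^k)$ converges.*

*(b) $M_F(x^k)\to0$ almost surely.*

*(c) With $h_T\triangleq\lceil\log_2(T+1)\rceil$,*

$$
K_\epsilon\le\frac{36(T+1)}{p_{\min}}\Big[(1+L_E)^2+\gamma^2L^2\bar Mh_T^2\Big]\frac{F(x^0)-F^*}{\gamma c\,\epsilon}.\tag{3}
$$

*Proof.* See Appendix 7.2. ∎

For convex constraints, $M_F$ is continuous and vanishes exactly at stationary points. The same holds for nonconvex constraints under Assumptions A′ and D of [1, Section 5]. In both cases, (b) shows that almost surely every limit point is stationary.

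When $M=\delta$, we have $\Theta=1$ and (2) is the familiar $1/\delta$ rule. The architecture therefore matters precisely when the counters are much smaller than the delay.

*Speedup.* As in [1], take $\delta$ proportional to the number of workers, and use $K_\epsilon/\delta$ as a proxy for time. Consider balanced sweeps, with $M,\bar M=O(1)$, $T=O(N)$ and $p_{\min}=1$, and treat $c$, $L$, $L_E$ and $F(x^0)-F^*$ as constants. With the largest stepsize allowed by (2), the bound (3) gives time $O(N\Theta/(\delta\epsilon))$, up to logarithms of $N$. The gain $\delta/\Theta$ is nearly linear for a fixed number of replicas. It is $\delta^{3/4}$ for two shards and $\delta^{1/2}$ for unrestricted reads. A stepsize of order $1/\delta$ gives no gain.

## 5 Matching Lower Bounds

Condition (2) cannot be relaxed by more than a constant factor, even for the simplest instance of Algorithm 1. Take scalar blocks, no constraints, $g_i=0$, and

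$$
\tilde f_i(\xi;y)=\nabla_if(y)(\xi-y_i)+\tfrac c2(\xi-y_i)^2 .
$$

The iteration becomes

$$
x^{k+1}_{i^k}=x^k_{i^k}-\frac\gamma c\,\nabla_{i^k}f(\tilde x^k).\tag{4}
$$

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $1\le M\le\delta$, $q\ge1$, $L>0$ and $c>0$ be given, and consider the cases*

*(a) $\gamma\ge Cc/(LM\Psi_q)$;*

*(b) $q\ge2$ and $\gamma\ge Cc/(LM\Phi_q)$.*

*In either case there are a function $f$, a starting point, and a deterministic schedule satisfying Assumption C for which $\nabla f(x^k)\not\to0$ along (4). The function is $C^\infty$ and strongly convex, with $L$-Lipschitz gradient and condition number at most $10$.*

*In case (a), $f$ is quadratic, the reads are $q$-replicated, and the iterates are unbounded.*

*In case (b), the reads are $q$-sharded. If $n$ exceeds a universal constant, the condition number is at most $3$, and the iterates follow a periodic orbit that avoids the minimizer.*

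*Proof.* See Appendix 7.3. ∎

Replicated reads are sharded, so the two theorems establish every entry of Table 1.

The exponent has a geometric explanation. Take $M=1$, and suppose the last $n$ updates have unit length. The possible reads form a $q$-dimensional grid, in which squared Euclidean distance equals grid distance. One can place $n$ readers in this grid at mutual Euclidean distance of order $n^{1/2-1/(2q)}$. A general smooth function can give each reader its own gradient error of that size. A quadratic cannot, because its errors add over the nodes. With replicas, the readers lie on $q$ monotone paths and cannot spread out in this way.

## 6 Conclusions

The safe stepsize of asynchronous block descent depends on the maximum delay, on the update counters, and on the organization of the memory. We determined its order for sharded and for replicated reads, uniformly in all the parameters. A second independently read node causes a polynomial loss, and one shared replica per node removes it.

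These thresholds concern worst-case schedules, and random schedules may permit larger steps. We have not tried to optimize the universal constants.

## 7 Appendix

### 7.1 Preliminaries

Write $\Delta^k=x^{k+1}-x^k$ and $v^k=\hat x^k-x^k_{i^k}$, so that $\|\Delta^k\|=\gamma\|v^k\|$. The *raw read* $y^k$ is defined by $y_j^k=x_j^{t_b^k}$ for $j\in I_b$. It differs from $\tilde x^k$ at most in block $i^k$. Put

$$
e_k\triangleq\|\nabla_{i^k}f(\tilde x^k)-\nabla_{i^k}f(x^k)\|.
$$

By B3 and induction, every segment $[x^k,x^{k+1}]$ lies in $\mathcal K$. Since $\mathcal K$ is a product, it also contains every vector assembled from blocks of different iterates.

**1. Chaining for block gradients.**

**Lemma 1.** *Let $o,y^1,\dots,y^m\in\mathcal K$ satisfy $\|y^k-o\|\le R$. Let $i^1,\dots,i^m$ be block indices, none occurring more than $M$ times. For a family $z=(z^k)$ in $\mathcal K$, put*

$$
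\mathcal G(z)\triangleq\Big(\sum_{k=1}^m\|\nabla_{i^k}f(z^k)-\nabla_{i^k}f(o)\|^2\Big)^{1/2}.
$$

*Let $h\ge0$ be an integer. For $s=1,\dots,h$, let $Y_s\subseteq\{y^1,\dots,y^m\}$ have at most $\nu_s$ points, with every $y^k$ within distance $2^{-s/2}R$ of $Y_s$. Then there are points $\bar y^k\in\{o,y^1,\dots,y^m\}$ such that*

$$
\|y^k-\bar y^k\|\le2^{-h/2}R,\qquad
\mathcal G(\bar y)\le LR\sqrt{2M}\sum_{s=1}^h\sqrt{\nu_s2^{-s}}.\tag{5}
$$

*Consequently,*

$$
\mathcal G(y)\le LR\Big(\sqrt{2M}\sum_{s=1}^h\sqrt{\nu_s2^{-s}}+\sqrt{m2^{-h}}\Big).\tag{6}
$$

*Proof.* Let $Y_0=\{o\}$. To each $z\in Y_s$, $s\ge1$, assign a parent $z'\in Y_{s-1}$ with $\|z-z'\|^2\le2^{1-s}R^2$. Let $\bar y^k$ be a point of $Y_h$ nearest to $y^k$. Following parents joins $\bar y^k$ to $o$ by $h$ links.

Fix a link $(z,z')$ at level $s$. Summing over the indices $k$ whose paths use it gives

$$
\sum_k\|\nabla_{i^k}f(z)-\nabla_{i^k}f(z')\|^2\le M\|\nabla f(z)-\nabla f(z')\|^2\le ML^22^{1-s}R^2 .
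$$

There are at most $\nu_s$ links at level $s$, so Minkowski's inequality over the levels gives (5). Replacing $\bar y^k$ by $y^k$ changes each of the $m$ gradients by at most $L2^{-h/2}R$, which gives (6). ∎

**2. The cumulative error caused by delays.**

**Lemma 2.** *With $\Theta$ as in Theorem 1, on every sample path and for every $\bar k$,*

$$
\sum_{k<\bar k}e_k^2\le(64LM\Theta)^2\sum_{k<\bar k}\|\Delta^k\|^2 .
$$

*Proof.* Fix $j\ge0$ and consider the sets of iterations

$$
P=[j\delta,(j+1)\delta)\cap[0,\bar k),\qquad W=[(j-1)\delta,(j+1)\delta)\cap[0,\bar k).
$$

Put $o=x^{(j-1)\delta}$, $E=\sum_{l\in W}\|\Delta^l\|^2$ and $R^2=2ME$. For $k\in P$, define $u^k\in\mathbb R_+^q$ by

$$
u_b^k=\sum\big\{\|\Delta^l\|^2:\ l\in W,\ l<t_b^k,\ i^l\in I_b\big\}.
$$

Updates of different blocks are orthogonal, and each block is updated at most $2M$ times in $W$. The Cauchy–Schwarz inequality therefore gives

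$$
\|u^k\|_1\le E,\qquad\|y^k-o\|\le R,\qquad\|y^k-y^l\|^2\le2M\|u^k-u^l\|_1 .\tag{7}
$$

We claim that the family $(y^k)_{k\in P}$ satisfies

$$
\mathcal G(y)\le22LM\Theta\sqrt E.\tag{8}
$$

We may assume $E>0$. Since $|P|\le\delta=nM$, inequality (6) gives $\mathcal G(y)\le2LM\sqrt E\,S$, where

$$
S\triangleq\sum_{s=1}^h\sqrt{\nu_s2^{-s}}+\sqrt{n2^{-h}} .
$$

By (7), a valid set $Y_s$ is obtained from any subfamily of the $u^k$ that forms a $2^{-s}E$-net in $\ell_1$.

*Sharded reads, $q\ge2$.* Take a maximal subfamily whose mutual $\ell_1$ distances exceed $2^{-s}E$. Comparing volumes of $\ell_1$ balls bounds its size by $(1+2^{s+1})^q$, so we may take $\nu_s=(3\cdot2^s)^q$.

Let $h$ be the largest positive integer with $\nu_h\le n$, or $h=0$ if there is none. In either case $2^{-h}\le6n^{-1/q}$. Consecutive terms of the sum in $S$ grow by a factor of at least $\sqrt2$, and the last is at most $\sqrt{n2^{-h}}$. Hence

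$$
S\le\Big(1+\frac1{1-2^{-1/2}}\Big)\sqrt6\,\Phi_q\le11\Phi_q .
$$

*Replicated reads.* The vectors $u^k$ of the readers on one node are comparable. Their $\ell_1$ distances are therefore the differences of their $\ell_1$ norms. Split $[0,E]$ into $2^s$ equal intervals, and choose one representative for each node and each occupied interval. This gives $\nu_s=q2^s$. With $h=\lceil\log_2(n/\bar q)\rceil$, which is zero when $q\ge n$, we obtain

$$
S=h\sqrt q+\sqrt{n2^{-h}}\le2\Psi_q.\tag{9}
$$

*Sharded reads, quadratic $f$.* Write $y^k=o+\sum_b\xi_b^k$, with $\xi_b^k$ supported on node $b$. Let $E_b$ be the part of $E$ contributed by that node, and put $R_b^2=2ME_b$.

For fixed $b$, splitting $[0,E_b]$ gives nets of size $2^s$ for the points $o+\xi_b^k$. Apply (5) to these points, with radius $R_b$ and with $h$ as in (9). Call the resulting points $o+\bar\xi_b^k$, and put $\bar y^k=o+\sum_b\bar\xi_b^k$. Because $\nabla f$ is affine,

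$$
\mathcal G(\bar y)\le\sum_bLR_b\sqrt{2M}\,h\le LR\sqrt{2M}\,h\sqrt q .
$$

Orthogonality gives $\|y^k-\bar y^k\|^2\le2^{-h}R^2$. Thus $\mathcal G(y)\le2LM\sqrt E\,S$ again, with $S$ as in (9). This proves (8) in all three cases.

The true iterates are themselves sharded and replicated reads, with all stamps equal to $k$. Hence (8) also holds for $(x^k)_{k\in P}$. We combine the two bounds, square, and sum over $j$. Each iteration belongs to at most two sets $W$, so

$$
\Big(\sum_{k<\bar k}\|\nabla_{i^k}f(y^k)-\nabla_{i^k}f(x^k)\|^2\Big)^{1/2}\le44\sqrt2\,LM\Theta\Big(\sum_{k<\bar k}\|\Delta^k\|^2\Big)^{1/2}.
$$

Finally, by C3 and C4, $\tilde x^k-y^k$ is a sum of at most $M$ earlier increments of block $i^k$. Each increment occurs in at most $M$ such sums. Therefore

$$
\sum_{k<\bar k}\|\tilde x^k-y^k\|^2\le M^2\sum_{k<\bar k}\|\Delta^k\|^2 .
$$

The lemma follows from A2, $\Theta\ge1$ and $44\sqrt2+1<64$. ∎

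### 7.2 Proof of Theorem 1

Feasibility was shown in Section 7.1. The one-step estimates below follow [1].

**Descent.** Let $i=i^k$. The optimality of $\hat x^k$, together with Assumption B and C3, gives

$$
\nabla_if(\tilde x^k)^{\mathsf T}v^k+g_i(\hat x^k)-g_i(x_i^k)\le-c\|v^k\|^2 .
$$

By the descent lemma and the convexity of $g_i$,

$$
F(x^{k+1})\le F(x^k)-\gamma c\|v^k\|^2+\gamma e_k\|v^k\|+\tfrac L2\gamma^2\|v^k\|^2.\tag{10}
$$

Sum over $k<\bar k$, and apply the Cauchy–Schwarz inequality and Lemma 2. Condition (2) gives $\gamma L(64M\Theta+\frac12)\le c/2$. Letting $\bar k\to\infty$, we obtain

$$
\sum_k\|v^k\|^2\le\frac{2(F(x^0)-F^*)}{\gamma c},\qquad\sum_ke_k^2\le\frac{c^2}4\sum_k\|v^k\|^2.\tag{11}
$$

The positive error terms in (10) are thus summable. Since $F$ is bounded below, $F(x^k)$ converges, which proves (a).

**The residual of the updated block.** Let $\xi=x_i^k-M_{F,i}(x^k)$. Both $\xi$ and $\hat x^k$ solve convex problems over $\mathcal K_i(x_i^k)$. Adding their optimality conditions yields

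$$
\|\hat x^k-\xi\|\le\|\nabla_if(x^k)-\nabla\tilde f_i(\hat x^k;\tilde x^k)+v^k\|\le e_k+(1+L_E)\|v^k\| .
$$

Hence $r_k\triangleq\|M_{F,i^k}(x^k)\|\le e_k+(2+L_E)\|v^k\|$. By (11) and $c\le L_E$,

$$
\sum_kr_k^2\le4(1+L_E)^2\sum_k\|v^k\|^2.\tag{12}
$$

**The full residual.** Fix $k$ and let $U=\{i^k,\dots,i^{k+T}\}$. For $i\in U$, let $\sigma_i\ge k$ be the first iteration that updates block $i$. Then $x_i^{\sigma_i}=x_i^k$, so the problems defining $M_{F,i}(x^{\sigma_i})$ and $M_{F,i}(x^k)$ differ only in their linear terms. Proximal maps are nonexpansive, and so

$$
\|M_{F,i}(x^k)\|\le r_{\sigma_i}+\|\nabla_if(x^{\sigma_i})-\nabla_if(x^k)\| .
$$

Apply Lemma 1 to the points $x^{\sigma_i}$, with

$$
o=x^k,\qquad R^2=\bar M\sum_{t=k}^{k+T-1}\|\Delta^t\|^2,\qquad h=h_T .
$$

Each index occurs once, and there are at most $T+1$ points. They are ordered in time, so the interval construction above gives $\nu_s=2^s$. The bound (6) is then at most $(\sqrt2h_T+1)LR\le3h_TLR$. Therefore

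$$
\sum_{i\in U}\|M_{F,i}(x^k)\|^2\le2\sum_{t=k}^{k+T}r_t^2+18h_T^2L^2\bar M\gamma^2\sum_{t=k}^{k+T-1}\|v^t\|^2 .
$$

The iterate $x^k$ is $\mathcal F^{k-1}$-measurable. By C2, the expectation of the left side is at least $p_{\min}\mathbb E\|M_F(x^k)\|^2$. Summing over $k$ and using (11) and (12), we get

$$
\sum_k\mathbb E\|M_F(x^k)\|^2\le\frac{36(T+1)}{p_{\min}}\Big[(1+L_E)^2+\gamma^2L^2\bar Mh_T^2\Big]\frac{F(x^0)-F^*}{\gamma c}.
$$

This proves (c). It also shows that $\sum_k\|M_F(x^k)\|^2<\infty$ almost surely, which proves (b). ∎

### 7.3 Proof of Theorem 2

Let $\Theta$ stand for $\Psi_q$ in case (a) and for $\Phi_q$ in case (b). We construct a function $f_0$ with $\frac14I\preceq\nabla^2f_0\preceq\frac52I$, and a number $\alpha\le C'/(M\Theta)$ with $C'$ universal, such that

$$
x^{k+1}_{i^k}=x^k_{i^k}-\alpha\nabla_{i^k}f_0(\tilde x^k)\tag{13}
$$

behaves as claimed. This suffices. Indeed, for $f=(\alpha c/\gamma)f_0$, the iterations (4) and (13) coincide. With $C=5C'/2$, the hypothesis on $\gamma$ gives $\nabla^2f\preceq LI$.

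A *burst* is a run of consecutive updates of one block, all with the same stamps. Suppose $\nabla_if_0(\tilde x^k)=x_i^k+b$ throughout a burst of length $\ell$, with $b$ constant. The effect of the burst is then

$$
x_i\leftarrow x_i-\Gamma(x_i+b),\qquad\Gamma=1-(1-\alpha)^\ell.\tag{14}
$$

For $\ell=M$, any prescribed $\Gamma\in(0,\frac12]$ is obtained with some $\alpha\in(0,1)$ satisfying

$$
\alpha\le-\ln(1-\Gamma)/M\le2\Gamma/M.\tag{15}
$$

All the index sequences below are periodic, so C2 holds with $p_{\min}=1$.

**Step 1: Bounded $\Theta$.** We first obtain unbounded iterates with $\alpha\le18/M$, using one node and a quadratic function.

If $M<6$, take $f_0=\frac12\|x\|^2$ on $\mathbb R^\delta$ and $\alpha=3$. Update cyclically without delays, from any $x^0\ne0$.

If $M\ge6$, put $\ell=\lfloor M/3\rfloor$ and $\alpha=2/\ell\le8/M$. Use three blocks with Hessian $H=\frac14I+\frac34\mathbf 1\mathbf 1^{\mathsf T}$. In each round, perform a burst of length $\ell$ on each of them, always reading the state at the start of the round. To ensure C4, separate the rounds by single updates of $\delta$ further blocks, each with its own term $\frac12x_j^2$.

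By (14), a round multiplies the first three coordinates by $I-\Gamma H$, where $\Gamma\ge1-e^{-2}>\frac45$. The eigenvalue in the direction $\mathbf 1$ is $1-\frac52\Gamma<-1$.

This proves the theorem whenever $\Theta$ is below any fixed universal constant. Since $\Theta\le2\sqrt n$, we may now assume that both $\Theta$ and $n$ are sufficiently large. In case (b), $\Phi_q\ge n^{1/4}$, so Step 4 applies to all large $n$.

**Step 2: The schedule.** We use $p\le\min\{q,n/2\}$ nodes, with $p$ chosen below. Put

$$
r=\lfloor n/(2p)\rfloor,\qquad m=pr\in[n/4,n/2].
$$

There are $N=5m$ scalar blocks, in five groups $x_{(0)},\dots,x_{(4)}$. The blocks of each group are labeled $(b,a)\in\{1,\dots,p\}\times\{1,\dots,r\}$, and block $(b,a)$ belongs to node $b$.

*Phase* $t=0,1,\dots$ updates group $t\bmod5$ in $r$ rounds. Round $a$ performs one burst of length $M$ on each of the blocks $(1,a),\dots,(p,a)$.

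All stamps in phase $0$ are zero. A read in phase $t\ge1$ has *pattern* $u\in\{0,\dots,r\}^p$ if its stamp for node $b$ is the end of round $u_b$ of phase $t-1$. The value $u_b=0$ refers to the start of that phase. The raw read then contains:

- all updates of the phases up to $t-2$;
- the bursts $(b,a)$ of phase $t-1$ with $a\le u_b$;
- no update of phase $t$.

Delays are less than $2mM\le\delta$, so C1 holds. Two bursts of the same block are separated by $(5m-1)M\ge\delta$ iterations, so C4 holds. The updated block is always read at its current value, as C3 requires.

**Step 3: Replicated reads and a quadratic function.** Let $p$ be the largest power of $4$ not exceeding $\min\{q,n/2\}$. Then $\bar q/8\le p\le\bar q$.

*The objective.* Let $A_4$ be the $4\times4$ matrix with entries $-1$ on the antidiagonal and $+1$ elsewhere. It is symmetric, satisfies $A_4^2=4I$, and has row sums $2$. Let $A$ be its tensor power of order $p$, with $A=(1)$ if $p=1$. Then $\|A\|=\sqrt p$, and at least half of the entries in each row of $A$ equal $+1$.

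Define the symmetric $r\times r$ matrix

$$
G_{aa'}=\frac1{\pi(r+\frac32-a-a')} .
$$

Reversing its rows gives a finite section of the Toeplitz matrix with entries $1/(\pi(j-k+\frac12))$. The symbol of that matrix has modulus one, so $\|G\|\le1$. Set

$$
B=\frac{A\otimes G}{4\sqrt p},\qquad f_0(x)=\frac12\|x\|^2+\sum_{j\in\mathbb Z/5\mathbb Z}x_{(j)}^{\mathsf T}Bx_{(j+1)} .
$$

Since $\|B\|\le\frac14$, we have $\frac12I\preceq\nabla^2f_0\preceq\frac32I$.

*The reads.* Block $(b,a)$ uses the pattern

$$
u_{b'}=\begin{cases}r+1-a,&A_{bb'}=1,\\0,&A_{bb'}=-1.\end{cases}
$$

For fixed $b$, these patterns are comparable. Moreover, every stamp of one phase is at most every stamp of the next. The reads are therefore replicated.

Block $(b,a)$ sees burst $(b',a')$ of the preceding phase exactly when $A_{bb'}>0$ and $G_{aa'}>0$. The visible part of $B$ is thus the symmetric matrix

$$
V=\frac{A^+\otimes G^+}{4\sqrt p},
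$$

where $^+$ denotes the entrywise positive part. For $a\le\lceil r/2\rceil$, row $a$ of $G^+$ has sum

$$
\frac1\pi\sum_{j=0}^{r-a}\frac1{j+\frac12}\ge\frac{\ln(r+2)}\pi .
$$

Testing $V$ on the all-ones vector gives, for a universal $\kappa>0$,

$$
\lambda\triangleq\lambda_{\max}(V)\ge\frac{\sqrt p\,\ln(r+2)}{16\pi}\ge\kappa\Psi_q .
$$

Choose $\Gamma=4/\lambda$, which is at most $\frac12$ for large $\Psi_q$. By (15), $\alpha\le8/(\kappa M\Psi_q)$, as required.

*Divergence.* Let $z_t\in\mathbb R^m$ be the total change of the group updated in phase $t$, with $z_t=0$ for $t<0$. Let $w_0,\dots,w_4$ be the groups of $\nabla f_0(x^0)$. By (14),

$$
z_t=-\Gamma\Big[w_{t\bmod5}+Vz_{t-1}+\sum_{s\ge1}\big(z_{t-5s}+Bz_{t+1-5s}+Bz_{t-1-5s}\big)\Big].\tag{16}
$$

For $\zeta\in[-\frac12,0]$, consider the symmetric matrix

$$
Q(\zeta)=I+\Gamma\zeta V+\frac{\Gamma\big(\zeta^5I+(\zeta^4+\zeta^6)B\big)}{1-\zeta^5}.
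$$

The last term has norm less than $1$, and $\Gamma\lambda=4$. Hence $Q(-\frac12)$ has a negative eigenvalue, whereas $Q(0)=I$. By continuity, there are $\zeta_0\in(-\frac12,0)$ and $w\ne0$ with $Q(\zeta_0)w=0$.

Choose $x^0$ so that $\nabla f_0(x^0)=(w,0,0,0,0)$. If the iterates were bounded, the series $Z=\sum_{t\ge0}z_t\zeta_0^t$ would converge absolutely, and (16) would give

$$
Q(\zeta_0)Z=-\frac{\Gamma w}{1-\zeta_0^5}.
$$

Multiplying by $w^{\mathsf T}$ gives zero on the left and a nonzero number on the right. This contradiction proves (a).

**Step 4: Sharded reads and a nonquadratic function.** Let $q\ge2$, and put

$$
p=\min\{q,\lceil\log_2n\rceil\},\qquad D=\frac{m^{1-1/p}}{12}.
$$

Since $m\ge n/4$ and $n^{-1/p}\ge\frac12n^{-1/q}$, we have

$$
D\ge\frac{\Phi_q^2}{96}\ge\frac{\sqrt n}{96}.\tag{17}
$$

In particular, $2\le p\le D$ and $D>16$ for large $n$.

*Separated patterns.* Consider the integer points within $\ell_1$ distance $D$ of a given integer point. The unit cubes centered at them are disjoint and lie in an $\ell_1$ ball of radius $D+p/2$. Their number is therefore at most

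$$
\frac{(2D+p)^p}{p!}\le\Big(\frac{3eD}p\Big)^p=\Big(\frac e4\Big)^p\frac{r^p}m<\frac{r^p}{2m}.
$$

Thus $m+1$ such balls cannot cover $\{0,\dots,r\}^p$. A greedy choice yields $m$ patterns that are at $\ell_1$ distance at least $D$ from one another, from $0$, and from $r\mathbf 1$. Assign one of them to each label $(b,a)$.

*The intended orbit.* Fix a smooth function $\chi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Put $C_\chi=4\|\chi'\|_\infty+\|\chi''\|_\infty$. By the product rule, the Hessian of $x\mapsto x_i\chi(\|x\|/R)$ has norm at most $C_\chi/R$, in any dimension. Set

$$
R=\frac{\sqrt D}2,\qquad\Gamma=\frac{8C_\chi}{\sqrt D},\qquad\beta=\frac2\Gamma-1 .
$$

For large $n$ we have $\Gamma\le\frac12$. By (15) and (17), $\alpha\le C'/(M\Phi_q)$ with $C'$ universal.

Call $1/\Gamma$ the *high* level and $1/\Gamma-1$ the *low* level. Start with all coordinates high, and group the phases into sweeps of five.

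- In sweeps $0,2,4,\dots$, each burst is to move its coordinate from high to low. Each raw read is the state at the start of the current phase, that is, pattern $r\mathbf 1$.
- In sweeps $1,3,5,\dots$, each burst is to move its coordinate from low to high. Each block uses its assigned pattern.

On this orbit, let $y(i)$ be the raw read of block $i$ in an odd sweep. It is the same in every odd sweep. In $y(i)$, the group preceding that of $i$ has at least $D$ high and at least $D$ low coordinates. Each of the other groups is entirely high or entirely low.

If $i\ne i'$ lie in the same group, then $y(i)$ and $y(i')$ differ in at least $D$ coordinates, by the choice of the patterns. If they lie in different groups, the same holds because the mixed group of $y(i)$ is constant in $y(i')$. Hence

$$
\|y(i)-y(i')\|\ge\sqrt D=2R .
$$

In the raw reads of even sweeps every group is constant. These reads are therefore also at distance at least $2R$ from every $y(i)$.

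*The objective.* Define

$$
f_0(x)=\frac12\|x\|^2-\beta\sum_{i=1}^N\big(x_i-y_i(i)\big)\,\chi\Big(\frac{\|x-y(i)\|}R\Big).
$$

The summands are smooth and are supported in balls with disjoint interiors. Consequently $\|\nabla^2f_0-I\|\le\beta C_\chi/R\le\frac12$, and the condition number is at most $3$.

It remains to check, by induction on the iterations, that (13) follows the intended orbit. While the updated coordinate lies between the two levels, $\tilde x^k$ is within distance $1<R/2$ of its raw read.

In an even sweep, $\tilde x^k$ lies outside all the balls, so $\nabla_if_0(\tilde x^k)=x_i^k$. The coordinate decreases monotonically. By (14), it ends the burst at $(1-\Gamma)/\Gamma$, which is the low level.

In an odd sweep, $\tilde x^k$ is within $R/2$ of $y(i)$, so $\nabla_if_0(\tilde x^k)=x_i^k-\beta$. The coordinate increases monotonically. By (14), its total increase is $\Gamma\big(\beta-(1/\Gamma-1)\big)=1$, so it ends the burst at the high level.

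The iterates are therefore periodic, and all their coordinates are at least $1$. Finally, $\|y(i)\|\ge\sqrt N>R$ for every $i$, so $\nabla f_0(0)=0$. The unique minimizer is the origin, and the orbit stays at distance at least $\sqrt N$ from it. This proves (b). ∎
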